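# Outlier-Free Logic Programs: Homomorphism Preservation under Unary Recursion

Claude

*Autonomous unpublished manuscript*

**Abstract.** An outlier is a set of observations whose removal allows a logic program to explain another observation. Positive programs have no outliers. This paper proves a converse for constant-free, equality-free programs whose recursive predicates are unary, when observations concern the input predicates and a propositional goal. Negation is unrestricted, and non-recursive auxiliary predicates may have any arity. If such a program is stratified, it has no outliers exactly when it computes the same query as a positive monadic program. If it is not stratified, the same holds for brave outliers witnessed by the goal, with positive monadic *disjunctive* programs.

Both results follow from homomorphism preservation theorems on finite structures, which carry Rossman's theorem from first-order logic to languages with recursion and nondeterministic choice. In particular, a class closed under inverse homomorphisms is definable in monadic NP only if it is definable in Feder and Vardi's logic MMSNP. Hence every constraint satisfaction problem in monadic NP is in P or is NP-complete.

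## 1 Introduction

### 1.1 Statement of the Problem

In the framework of Angiulli, Greco and Palopoli [3], a logic program describes the normal behavior of a domain, and a set of facts records what has been observed. A set of observations is an *outlier* if it prevents the program from deriving some other observation, which belongs to its *witness*. The first theorem of [3] states that a positive program has no outliers. As soon as stratified negation is allowed, their existence becomes NP-complete.

Negation alone, however, does not make a program able to detect anything. A program may use it heavily and still report no outlier on any data. The question studied here is which programs behave in this way. The simplest possible answer is that they are positive programs in disguise.

The difficulty lies in the auxiliary predicates, which are computed but not observed. They may react non-monotonically to new data even though the goal never does. For non-recursive programs without equality, the question amounts to the finite homomorphism preservation problem, which was open for many years before Rossman [19] solved it. For full least fixed-point logic, preservation fails [8]. It is shown here to hold whenever recursion passes only through unary predicates.

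### 1.2 Examples of Outlier-Free Programs

*Example 1.* The following program explores a network and stops at the first target it meets.

$$\begin{array}{l}
\mathtt{reach(X)} \leftarrow \mathtt{source(X)}.\\
\mathtt{reach(Y)} \leftarrow \mathtt{reach(X)},\ \mathtt{wired(X,Y)},\ \mathtt{not\ target(X)}.\\
\mathtt{g} \leftarrow \mathtt{reach(X)},\ \mathtt{target(X)}.
\end{array}$$

A new `target` fact can destroy `reach` facts, but it cannot destroy `g`. Thus `g` witnesses no outlier, and indeed the negative literal can be dropped. ◁

*Example 2.* Consider the rule $\mathtt{red(X)} \leftarrow \mathtt{node(X)}, \mathtt{not\ green(X)}, \mathtt{not\ blue(X)}$ and its two symmetric variants. Add $\mathtt{g} \leftarrow \mathtt{wired(X,Y)}, c\mathtt{(X)}, c\mathtt{(Y)}$ for each color $c$. Then `g` holds in all stable models exactly when the network is not 3-colorable. This property is preserved when facts are added, but no positive non-disjunctive program expresses it [9]. A converse for general programs must therefore allow disjunction. ◁

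### 1.3 Contribution and Plan of the Paper

The results are summarized in Figure 1.

- ▷ For equality-free programs, absence of brave outliers witnessed by the goal coincides with closure under homomorphisms (Theorem 1).
- ▷ A homomorphism-closed query computed by a stratified program with unary recursion is computed by a positive monadic program, which can be constructed effectively (Theorem 2).
- ▷ Without stratification, the same holds for cautious consequence, with positive monadic disjunctive programs (Theorem 3 and Corollary 1).
- ▷ Monadic NP collapses to MMSNP on classes closed under inverse homomorphisms. These classes therefore obey a complexity dichotomy (Corollary 2).

| Language | Closure assumed | Equivalent form |
|---|---|---|
| Stratified programs, unary recursion | homomorphisms | positive monadic programs |
| General programs, unary recursion | homomorphisms | positive monadic disjunctive programs |
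| Monadic NP | inverse homomorphisms | MMSNP |

**Fig. 1.** Preservation theorems on finite structures. Equality is allowed in all three.

Section 2 gives preliminaries, and Section 3 relates outliers to homomorphisms. Section 4 contains the constructions common to both main proofs. Sections 5 and 6 treat stratified and general programs. Section 7 discusses related work, and Section 8 concludes.

## 2 Preliminaries

### 2.1 Logic Programs

Programs are finite, have no constants or function symbols, and are read under the stable model semantics, as in [3]. Rule bodies may contain equalities and inequalities. A program $P$ has a set $\sigma$ of *input* predicates, which have positive arity and occur in no head, and a propositional *goal* `g`.

A *database* $D$ is a finite set of $\sigma$-facts. The *query* $q_P$ holds in $D$ if `g` belongs to every stable model of $P\cup D$. Programs are *equivalent* if they have the same query.

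A predicate is *recursive* if it depends on itself, through positive or negative literals. A program

- has *unary recursion* if its recursive predicates have arity at most one;
- is *monadic* if all its head predicates have arity at most one;
- is *positive* if it uses neither negation nor inequality;
- is *equality-free* if it uses neither equality nor inequality, and no head repeats a variable.

Disjunctive heads occur only where explicitly stated.

### 2.2 Finite Structures

Structures are finite and non-empty. A query is applied to a structure through its set of facts. The notation $A\to B$ means that there is a homomorphism from $A$ to $B$. A query is *homomorphism-closed* if it passes from $A$ to $B$ whenever $A\to B$. Queries of positive programs, with or without disjunction, have this property. If such a query holds in the empty database, it is defined by the fact `g`, and this case is ignored below.

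A *labelling* maps the elements of a structure to a finite set of labels, which formulas may test as unary atoms. Given a map $\pi:A\to E$, a labelling $\lambda$ of $E$ *pulls back* to the labelling $\lambda\circ\pi$ of $A$. The *projection* of a formula $\varphi(\bar x)$ is the relation $\{\pi(\bar x): A\models\varphi(\bar x)\}$ on $E$. For a sentence, it is a truth value.

A *pp-formula* is an existentially quantified conjunction of atoms. A *UN-formula* [21] is built from atoms by $\wedge$, $\vee$, $\exists$, and negation of formulas with at most one free variable.

*Monadic NP* consists of the classes defined by "some labelling satisfies $\varphi$", with $\varphi$ first-order. *MMSNP* [9] is the case where $\varphi$ forbids finitely many pp-sentences.

The *type* of rank $\rho$ of a structure with named elements is its first-order theory up to quantifier rank $\rho$. For a fixed vocabulary there are finitely many types. A *rooted* structure has one named element. *Attaching* it at $z$ means identifying the root of a fresh copy with $z$.

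Three standard tools are used.

**Composition** (see [15]). The following hold for each rank $\rho$.

- **(C1)** The type of a disjoint union, or of two structures glued at named elements, is determined by the types of the parts. This also holds for monadic second-order types.
- **(C2)** If a rooted structure is attached at every element of $A$, the type of the result is determined by the type of $A$ labelled with the types of the attached structures.
- **(C3)** If at least $\rho$ structures of one type are attached at $z$, and they contain no named element other than $z$, then attaching another one does not change the type.

**Locality** [11]. A formula $\psi(\bar x)$ is *$R$-local* if its truth depends only on the substructure within distance $R$ of $\bar x$, where two elements are adjacent if they share a fact. Every first-order formula is equivalent to a Boolean combination of local formulas and *basic sentences*. A basic sentence asserts that there are $s$ elements, at pairwise distance greater than $2R$, each satisfying a given $R$-local formula $\psi(x)$.

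**Sparse incomparability** [9, 16]. For every structure $S$ and all $c,\gamma$, there is $S'\to S$ of girth greater than $\gamma$ such that $S'\to T$ implies $S\to T$ whenever $|T|\le c$. Girth counts the tuples on a shortest cycle of the incidence graph. A repeated entry in a tuple counts as a cycle.

## 3 Defining Outlier-Free Programs

### 3.1 Formal Framework

Let $P^{\rm obs}$ be a set of observed facts, and let $\mathcal O,\mathcal W\subseteq P^{\rm obs}$ be disjoint, with $\mathcal W\neq\emptyset$. Under the brave semantics of [3], $\mathcal O$ is an *outlier* with *witness* $\mathcal W$ if:

1. some stable model of $P\cup(P^{\rm obs}\setminus\mathcal W)$ is disjoint from $\mathcal W$, and
2. no stable model of $P\cup(P^{\rm obs}\setminus(\mathcal W\cup\mathcal O))$ is disjoint from $\mathcal W$.

**Definition 1.** A program is *outlier-free* if, for every database $D$, the observations $D\cup\{\mathtt g\}$ contain no outlier with a witness that includes `g`. □

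For stratified programs, the brave and cautious notions agree, and every witness includes `g`. For general programs, a witness without `g` only reports that all stable models have been lost.

It is convenient to describe stable models by their recursive predicates alone.

**Definition 2.** A *specification* consists of finitely many unary predicates, a first-order sentence $\varphi$, and finitely many rules

$$U(x)\leftarrow\theta(x,\bar y),\ U_1(y_1),\dots,U_k(y_k).$$

The *condition* $\theta$ is first-order. Both $\theta$ and $\varphi$ may mention $\sigma$ and the unary predicates. An interpretation of these predicates is viewed as a labelling. It is *stable* if it equals the least fixed point of the rules, with all conditions evaluated in that labelling. A structure is *accepted* if some stable labelling satisfies $\varphi$. □

A specification is *stratified* if its predicates are defined in successive groups, the atoms $U_i(y_i)$ belong to the group of the head, and conditions mention only earlier groups. It then has exactly one stable labelling.

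### 3.2 Basic Results

**Lemma 1.** *For every program $P$ with unary recursion, some specification accepts exactly the structures where $q_P$ fails. It is stratified if $P$ is.*

*Proof.* By the splitting theorem [14], stability can be checked separately on each strongly connected component of the dependency graph. The atoms of a component must form the least model of its rules, once negative literals and atoms of lower components have been evaluated.

A non-recursive predicate is therefore defined by the disjunction of its rule bodies. Repeated substitution expresses it by a first-order formula over $\sigma$ and the recursive predicates.

In each rule with a recursive head, keep the positive atoms from the component of the head, and collect the rest of the body in $\theta$. Let $\varphi$ say that `g` is false. Restrict all variables to elements occurring in facts. Finally, give each propositional recursive predicate a dummy argument ranging over the whole universe. □

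**Theorem 1.** *An equality-free program $P$ is outlier-free if and only if $q_P$ is homomorphism-closed.*

*Proof.* If $\mathtt g\in\mathcal W$, conditions (1) and (2) say that $q_P$ fails in $D\setminus\mathcal W$ and holds in $D\setminus(\mathcal W\cup\mathcal O)$. Hence $P$ is outlier-free exactly when $q_P$ is preserved under adding facts.

($\Leftarrow$) Inclusions are homomorphisms.

($\Rightarrow$) Suppose that $D\to D'$ and that $P\cup D'$ has a stable model $M$ without `g`. Replace each constant of $D'$ by $n$ copies, and each fact by all its versions on these copies. Call the result $D''$, and let $p$ map each copy to its original. For large $n$, the database $D''$ contains an isomorphic copy of $D$.

Let $M''=p^{-1}(M)$. A ground rule survives in the reduct for $M''$ exactly when its image survives in the reduct for $M$. So every atom derived from the first reduct is in $M''$.

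Conversely, let $\alpha\in M''$. The rule deriving $p(\alpha)$ lifts to a rule with head $\alpha$, since head variables are distinct. By induction on the derivation of $p(\alpha)$, its positive body atoms are derived.

Thus $M''$ is stable, and $q_P$ fails in $D''$. It therefore fails in $D$. □

## 4 Eliminating Quantifier Alternation

### 4.1 Free Extensions

The first construction enlarges a structure, without changing its homomorphism class, until given first-order formulas become Boolean combinations of pp-formulas. It is a variant of Rossman's construction [19]. A proof is included because one enlargement must serve all labellings.

A *pattern* is a $\sigma$-structure $Q$ on $\{1,\dots,n\}$, with $0\le n\le r$, together with a subset $Z$. The structure $F_r(E)$ extends $E$ by one *pendant* for every pattern $(Q,Z)$, every homomorphism $h:Q\to E$, and every index $i\le r$. The pendant is a copy of $Q$ in which each $z\in Z$ is replaced by $h(z)$ and all other elements are *new*.

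Sending the copy of $u$ to $h(u)$ defines a retraction $\pi:F_r(E)\to E$. Labellings are pulled back along $\pi$.

The copy of $u$ has *tag* $(Q,Z,i,u)$ and *coordinates* $h(1),\dots,h(n)$. An element of $E$ has a special tag and is its own coordinate. For fixed tags, each of the following is a positive Boolean combination of atoms on the coordinates: describing an element, being equal, having a given label, and forming a fact. Hence every pp-formula on $F_r(E)$ translates into a disjunction of pp-formulas on coordinates.

Let $\mathcal B_0$ consist of the Boolean combinations of pp-formulas. Let $\mathcal B_{j+1}$ consist of the Boolean combinations of formulas $\exists\bar y\,\beta$ with $\beta\in\mathcal B_j$. Every first-order formula belongs to some $\mathcal B_j$. In the lemmas below, the formulas produced depend neither on $E$ nor on its labelling.

**Lemma 2.** *Let $\beta(\bar x,\bar y)\in\mathcal B_0$. For all sufficiently large $r$:*

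1. *for fixed tags of $\bar x$, the formula $\exists\bar y\,\beta$ on $F_r(E)$ is equivalent to a $\mathcal B_0$ formula about the coordinates of $\bar x$ in $E$;*
2. *if $\bar x$ is empty, the projection of $\beta$ is UN-definable in $E$.*

*Proof.* Suppose that $F_r(E)\models\beta(\bar x,\bar y)$. Call the pp-formulas of $\beta$ its *constituents*. Let $H$ consist of $\bar x$, $\bar y$, and witnesses for the true constituents. The size of $H$ is bounded in terms of $\beta$ alone. Take $r$ larger than this bound and than the length of $\bar x$.

Let $S$ consist of the coordinates of $\bar x$, together with the new elements of every pendant in which some $x_j$ is new. Let $Q$ be the substructure induced on $H$ minus the new elements of $S$. Put $Z=Q\cap S$ and $h=\pi|_Q$. Choose the pendant for $(Q,Z,h)$ with the least index absent from the tags of $\bar x$.

Define $f$ on $H$ by fixing $H\cap S$ and sending $Q\setminus Z$ to its copy in this pendant. A fact containing a new element of $S$ belongs to the pendant of that element. So every fact on $H$ lies within $S$ or within $Q$. Hence $f$ is a homomorphism. It satisfies $\pi f=\pi$, so it preserves labels.

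In the other direction, send the new elements of the chosen pendant back to their originals and fix everything else. This is a label-preserving endomorphism of $F_r(E)$ that undoes $f$. Both maps fix $\bar x$. Therefore every constituent has the same truth value at $(\bar x,\bar y)$ and at $(\bar x,f(\bar y))$.

It follows that witnesses need only be sought in $S$ and one further pendant. Such a witness has one of finitely many *shapes*. A shape records the labelled pattern, the coordinates of $\bar x$ used for $Z$, and the place of each $y_j$ in $S$ or in the pattern.

Fix a shape. Let $\delta(\bar e,\bar h)$ be the pp-formula saying that $\bar h$ gives a pendant of that shape over the coordinates $\bar e$ of $\bar x$. Any two such pendants are exchanged by a label-preserving automorphism fixing $S$. So the truth of a constituent $\psi$ does not depend on the choice of $\bar h$.

Let $\psi^*$ be the translation of $\psi$ to coordinates. A witness of this shape exists exactly when

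$$\exists\bar h\,\delta\ \wedge\ \beta\big[\psi:=\exists\bar h\,(\delta\wedge\psi^*)\big],$$

where the substitution is made for every constituent. The disjunction over all shapes proves (1).

If $\bar x$ is empty, the second conjunct is a Boolean combination of pp-sentences. Moreover, $\pi(\bar y)=\pi(f(\bar y))$ consists of prescribed entries of $\bar h$. Equating these entries with free variables in the first conjunct proves (2). □

**Lemma 3.** *For every finite set $\Phi$ of first-order formulas with labels, there is a construction $E\mapsto K(E)\supseteq E$, with a retraction $\pi:K(E)\to E$ whose fibers have at least two elements, such that for every labelling pulled back from $E$:*

1. *each sentence of $\Phi$ on $K(E)$ is equivalent to a Boolean combination of pp-sentences on $E$;*
2. *the projection of each formula of $\Phi$ is UN-definable in $E$.*

*Proof.* Let $\Phi\subseteq\mathcal B_j$ with $j\ge1$. For large $r$, Lemma 2 translates the subformulas of level $\mathcal B_1$ on $F_r(E')$ into $\mathcal B_0$ formulas on $E'$. Each outer existential quantifier becomes a finite disjunction over tags, followed by existential quantifiers over coordinates. Thus $\Phi$ translates into a finite subset of $\mathcal B_{j-1}$.

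Repeat this $j$ times, choosing the outermost extension first. The projection to the innermost structure $E'$ is then a finite union of coordinate projections of $\mathcal B_0$-definable relations.

Take $E'=F_r(E)$ for one more large $r$. Lemma 2(2) gives (2). Part (1) holds because $E'$ and $E$ satisfy the same pp-sentences. One-element patterns ensure the bound on the fibers. □

### 4.2 Block Structures

The elements of $K(E)$ encode tuples of $E$. A unary predicate on $K(E)$ may therefore encode a relation of high arity, and Lemma 3 says nothing about such a predicate. The remedy is to glue many copies of $K(E)$, so that each element plays many roles.

A *block structure* is a union of structures called *blocks*. Its girth is the least number of blocks on a cycle of the incidence graph of elements and blocks. A *step* moves between two elements of one block.

Let $T_j(x)$ be the union of the blocks used by paths of at most $j$ steps from $x$, rooted at $x$. In particular, $T_0(x)$ is just the labelled element $x$. If the girth is large, $T_j(x)$ is a tree of blocks, with one *branch* $T_j(x,B)$ for each block $B$ containing $x$. The tree $T_{R+1}(x)$ contains the $R$-neighborhood of $x$ with all its facts.

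Whenever finitely many formulas are put in the form given by locality, the following parameters are used.

- $R\ge1$ bounds the radii, and $L=R+1$.
- $\rho\ge1$ bounds the ranks of the local formulas, and $n\ge1$ bounds their numbers of free variables.
- $s$ bounds the numbers of elements in the basic sentences.

Types have rank $\rho$ unless stated otherwise. The type of $T_j(x)$ is denoted by $t_j(x)$. It determines the label of $x$.

## 5 Stratified Programs

The proof has three parts. Negation is first confined to unary and propositional atoms. Models are then made tree-like, and finally they are recognized by a positive program.

**Lemma 4.** *For every finite set $\Phi$ of first-order formulas with labels, there is a construction $E\mapsto G(E)$, with $E\to G(E)$ and a surjective homomorphism $p:G(E)\to E$, such that for every pulled-back labelling and every $\varphi\in\Phi$:*

1. *if $\varphi$ has one free variable $x$, its truth depends only on $p(x)$;*
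2. *the projection of $\varphi$ is UN-definable in $E$.*

*Proof.* Apply locality to $\Phi$. Put $k=n^2(2R+1)$ and $m=\rho+k+s$. Take $K=K(E)$ from Lemma 3, using the types of rooted structures as labels, for all formulas of rank $\rho$ with at most $n+k$ free variables.

Form a bipartite multigraph with sides $E$ and $\{1,\dots,m\}$. It has an edge $(i,a)$ from $\pi(a)$ to $i$ for each $i$ and each $a\in K$. Every finite multigraph has finite covering graphs of arbitrarily large girth. Take $m$ disjoint copies of such a cover, with girth greater than $2(k+2L)$.

The elements of $G=G(E)$ are the vertices above $E$. Around each remaining vertex, the edges identify its neighbors with $K$. Put a block isomorphic to $K$ on them. The covering map gives $p$, and $E\subseteq K\to G$.

Up to isomorphism, $T_j(x)$ depends only on $p(x)$, for $j\le L$. This proves (1), and it allows $t_j$ to be viewed as a labelling of $E$. Each branch type at an element occurs at least $m$ times. So, by (C3), deleting at most $k$ branches there does not change the type.

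*The labellings $t_j$ are UN-definable.* This is clear for $j=0$. By (C1)–(C3), the value $t_{j+1}(d)$ is determined by the set of types of $(K,a)$ labelled by $t_j$, where $a$ ranges over $\pi^{-1}(d)$. By Lemma 3, membership of each type in this set is a UN-definable property of $d$. Boolean combinations of such properties are again UN-definable.

*Projections of local formulas are UN-definable.* A *frame* for $\bar x$ consists of $\bar x$ and at most $k$ blocks, such that entries in different connected components are more than $2R+1$ steps apart. Every tuple has a frame: take the shortest paths of at most $2R+1$ steps between its entries. Every frame is a forest. *Mark* the entries of $\bar x$ and the elements shared by two frame blocks.

At each element $y$ of the frame, attach $T_L(y)$ without the branches through frame blocks. The result has the same $R$-neighborhood of $\bar x$ as $G$. By (C1) and (C2), its type is determined by the following finite description:

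- the forest of blocks and marked elements;
- the type of each block, with its marked elements named and with labels $t_L$;
- the values $t_L(x_i)$.

Conversely, choose a tuple of $K$ of the described type for each block, so that the images under $\pi$ agree at shared elements. These choices are realized by a frame in $G$. Indeed, lift each tree outwards from a root, use a different index $i$ for each block, and place different components in different copies of the cover.

Hence the tuples $p(\bar x)$ with a given description are defined by an existentially quantified conjunction of tests on $t_L$ and projections from $K$. This is a UN-formula, by Lemma 3. The projection of a local formula is a finite union of such relations.

Finally, $G$ consists of $m\ge s$ isomorphic disjoint parts. So a basic sentence is equivalent to $\exists x\,\psi(x)$ for its local formula $\psi$, and is UN-definable in $E$. Write $\varphi$ as a disjunction of terms, each the conjunction of a local formula and a Boolean combination of basic sentences. This gives (2). □

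Call a program *unary* if it is monadic and stratified, has no equalities or inequalities, and negates no input atom. Its variables range over the universe of the structure.

**Lemma 5.** *Let $P$ be stratified with unary recursion. If $q_P$ is homomorphism-closed, it is computed by a unary program.*

*Proof.* Take the specification of Lemma 1. Apply Lemma 4 to $\neg\varphi$, to all conditions $\theta$, and to all formulas $\exists\bar y\,(\theta\wedge\bigwedge_i U_i(y_i))$. Replace $\neg\varphi$ and each $\theta$ by the UN-formula defining its projection. Predicates not mentioned in $\theta$ may be taken to be empty in that formula, so stratification is kept.

By induction on groups and on fixed-point stages, the original rules compute on $G(E)$ the pull-backs of the sets that the new rules compute on $E$. Indeed, by Lemma 4(1), a rule fires at $x$ exactly when it fires somewhere in the fiber of $p(x)$. This is what the projected rule tests. The new rules therefore compute $q_P(G(E))$, which equals $q_P(E)$.

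It remains to introduce a lower-stratum predicate for each negated subformula, distribute disjunctions, and eliminate equalities by identifying variables. The new predicates have arity at most one. □

The *$b$-cacti* are the rooted structures generated from a single element without facts by two operations:

- glue two $b$-cacti at their roots;
- take a rooted structure with at most $b$ elements and attach a $b$-cactus at each element.

Attaching $b$-cacti to elements of a $b$-cactus gives a $b$-cactus.

A *$D$-colored* structure comes with a homomorphism to $D$, whose fibers are available as unary input predicates. The structure $D$ is colored by the identity.

**Lemma 6.** *Let $P$ be a unary program with fewer than $b$ variables per rule, possibly using the colors of $D$. There are a $D$-colored $b$-cactus $C$ and a $D$-colored structure $D'\supseteq D$ on which $P$ derives the same propositional atoms.*

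*Proof.* Use induction on the number of strata. With no strata, take a single element and $D$.

The first stratum is positive. For each $d\in D$, choose a colored $b$-cactus $C_d$, with root of color $d$, as follows. Its root must satisfy every pp-formula $\psi(x)$ true at $d$ that has at most $b$ variables and uses only input and first-stratum predicates. To obtain $C_d$, unfold a derivation for each of these finitely many formulas, with fresh elements for the non-head variables of each rule, and glue the results.

For colored $E$, let $E^+$ result from attaching $C_d$ at each element of color $d$.

*Claim.* A first-stratum atom that is propositional, or concerns an element of an attached $C_d$, holds in $E^+$ exactly when it holds in $C_d$ alone.

One direction is positivity. For the other, use induction on derivations. Propositional atoms and atoms at the root are true in $D$, since $E^+\to D$, and hence they are true in $C_d$.

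Now consider a rule instance deriving an atom at a non-root element. Its body atoms that involve non-root elements of this copy hold in $C_d$, either as facts or by induction. The other atoms form a pp-formula true at the root in $E^+$. This formula is true at $d$, and so at the root of $C_d$. The two matches combine into a rule instance in $C_d$. This proves the claim.

The remaining strata on $E^+$ can now be simulated on $E$. Replace each unary predicate $V$ by predicates $V_{d,u}$, for $u\in C_d$. The atom $V_{d,u}(x)$ states $V$ at the copy of $u$ attached at $x$.

For each rule, assign a pair $(d,u)$ to every variable in all possible ways, and add the corresponding color atoms. By the claim, first-stratum literals become truth values. An input atom is either a fact of $E$ on roots, or a fact of one attached cactus. Use separate rules for these cases, identifying the variables of the atom in the second case.

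The result is a unary program with one stratum fewer and fewer than $b$ variables per rule. Induction gives structures $C$ and $D'$ for it. Then $C^+$ and $(D')^+$ satisfy the lemma for $P$. □

**Theorem 2.** *Let $P$ be a stratified program with unary recursion. Then $q_P$ is homomorphism-closed if and only if $P$ is equivalent to a positive monadic program. In that case, such a program can be computed from $P$. If $P$ is equality-free, these conditions hold exactly when $P$ is outlier-free.*

*Proof.* ($\Leftarrow$) Positive programs are homomorphism-closed.

($\Rightarrow$) Let $b$ exceed the number of variables per rule in the program of Lemma 5. If $q_P$ holds in $D$, it holds in the structure $D'$ of Lemma 6, and therefore in $C$. So $q_P$ holds in $D$ exactly when some $b$-cactus satisfying $q_P$ maps to $D$.

By Lemma 1, $q_P$ is definable in monadic second-order logic. Introduce a unary predicate $A_t$ for each monadic second-order type $t$ of a $b$-cactus, at the rank of this definition. By (C1), the two cactus operations act on these types.

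Write a positive rule for each instance of these operations. Add rules assigning the type of the single element to every constant. Add $\mathtt g\leftarrow A_t(X)$ for the types that satisfy $q_P$. By induction, $A_t(d)$ is derived exactly when a cactus of type $t$ maps to $D$ with its root at $d$. So the program computes $q_P$.

The bound $b$ is computable from the preceding proofs. Representatives of the types are found by applying the operations until no new type appears. The last statement follows from Theorem 1. □

## 6 General Programs

A stable model of a general program need not respect the symmetries of $G(E)$, so Lemma 4 no longer applies. Instead, a Ramsey argument finds a single block on which the labelling is a pull-back. A new block that imitates it can then be added unnoticed.

**Theorem 3.** *Let $\mathcal C$ be the class accepted by a specification. Suppose that $A\to B$ and $B\in\mathcal C$ imply $A\in\mathcal C$. Then $\mathcal C$ is in MMSNP.*

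*Proof.* Apply locality to $\varphi$, to the conditions $\theta$, and to the sentence stating that a labelling is closed under the rules. Let $\Lambda$ be the finite set of types of rooted labelled structures. Apply Lemma 3 with label set $\Lambda$ to all sentences of rank $\rho+1$. Let $N$ bound the number of variables in the resulting pp-sentences.

The *profile* of a $\Lambda$-labelled structure is the set of pp-sentences with at most $N$ variables that it satisfies. There are finitely many profiles. A profile $\Theta$ is *safe* if $\mathcal C$ contains every structure having a labelling with profile contained in $\Theta$.

It suffices to prove that *every $E\in\mathcal C$ has a labelling with a safe profile*. The class is then defined with labels $(\Theta,\ell)$, where $\Theta$ is safe and $\ell\in\Lambda$. One forbids two elements with different first components and, for each $\Theta$, the pp-sentences with at most $N$ variables that are outside $\Theta$.

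Fix $E\in\mathcal C$ and put $K=K(E)$.

*Step 1: a block structure over $E$.* Put

$$c_0=(\rho+n)|\Lambda|^2,\qquad c=|\Lambda|(2c_0+1).$$

Let $S$ have universe $E$ and one relation, containing only the tuple $(\pi(a))_{a\in K}$. Sparse incomparability gives $S'\to S$ for this $c$, with girth greater than $7L$. Turn each tuple $(x_a)_{a\in K}$ of $S'$ into a block isomorphic to $K$. The resulting structure $G$ maps to $E$.

Every coloring of $G$ with $c$ colors is constant on each fiber of some block. Indeed, the coloring maps $S'$ to a structure $T$ with at most $c$ elements, whose tuples are the color sequences of the blocks. The homomorphism $S\to T$ supplies the block.

Let $M$ be a disjoint union of many copies of $G$. Since $M\to E$, it has a stable labelling satisfying $\varphi$. Fix this labelling. If there are enough copies, one of them, $G_0$, has the following property:

> (∗) If the local formula of one of the basic sentences holds somewhere in $G_0$, then it holds in at least $s$ different copies.

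This is because each of the finitely many formulas excludes fewer than $s$ copies.

*Step 2: a typical block.* For $x\in G_0$, put $\mu(x)=t_{L-1}(x)$. The *kind* of an incidence $x\in B$ is the pair of types of $T_{L-1}(x,B)$ and $T_L(x,B)$. The incidence is *rare* if $x$ has at most $\rho+n$ incidences of that kind. Each element has at most $c_0$ rare incidences.

For every rare incidence $x\in B$, draw an arc from $x$ to another element in the same fiber of $B$. This digraph has out-degree at most $c_0$, so it has a proper coloring $\chi$ with $2c_0+1$ colors.

By Step 1, there is a block $B$ on whose fibers $(\mu,\chi)$ is constant. By the choice of $\chi$, this block has no rare incidence. Identify $B$ with $K$. Then $\mu$ on $B$ is the pull-back of a labelling of $E$. Let $\Theta$ be the profile of that labelling. The remaining steps show that $\Theta$ is safe.

*Step 3: adding a block.* Let $E'$ have a labelling with profile contained in $\Theta$. The labelled disjoint union $E\sqcup E'$ has profile exactly $\Theta$, because each connected component of a pp-sentence is matched within one part.

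By Lemma 3, the labelled structures $K'=K(E\sqcup E')$ and $K$ agree on sentences of rank $\rho+1$. Hence, for each $u\in K'$, there is $f(u)\in B$ such that $(K',u)$ and $(K,f(u))$ have the same type.

For every $u\in K'$, add to $M$ a fresh labelled copy $G_u$ of $G_0$. Then add one block $K'$, identifying each $u$ with the copy of $f(u)$ in $G_u$. Call the result $M'$. It contains $E'$, so it suffices to show that $M'$ is accepted.

The new branch $T_L(u,K')$ consists of $K'$ with a tree of type $\mu(f(v))$ attached at each $v\neq u$. This type is the $\Lambda$-label of $v$.

The old branch $T_L(f(u),B)$ consists of $K$ with, at each $y\ne f(u)$, the tree $T_{L-1}(y)$ without its branch through $B$. The incidence $y\in B$ is not rare, so this tree has type $\mu(y)$, by (C3).

By (C2), the new and the old branch have the same type.

*Step 4: formulas are preserved.* Let $e_u:M\to M'$ send $G_0$ to $G_u$ and fix the other copies of $G$. Let $e_0$ be the inclusion. These maps preserve labels, and their images cover $M'$.

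Each of them preserves the local formulas in use. This is clear for $e_0$. For $e_u$, take a tuple $\bar x$ of length at most $n$, and put $z=f(u)$. Let $H\subseteq M$ be the union of $T_L(z)$ and the trees $T_L(x_i)$.

More than $\rho+n$ branches of $T_L(z)$ have the type of the new branch. For each $x_i\neq z$ within $2L$ steps of $z$, disregard the branch leading towards it. Since $T_{3L}(z)$ is a tree, each remaining branch meets the rest of $H$, and the tuple $\bar x$, at most in $z$.

By (C3), attaching the new branch at $z$ does not change the type of $(H,\bar x)$. Before the attachment, $\bar x$ has its $R$-neighborhood from $M$. Afterwards, it has the $R$-neighborhood of $e_u(\bar x)$ in $M'$. So the local formulas agree.

The basic sentences agree as well. Witnesses in $M$ remain witnesses in $M'$, because $M$ is a union of components of $M'$. Conversely, suppose that a witness in $M'$ lies in some $G_u$. Then its local formula holds somewhere in $G_0$, and (∗) supplies enough witnesses in $M$.

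Consequently, all the maps preserve the conditions $\theta$. Moreover, the labelling of $M'$ satisfies $\varphi$ and is closed under the rules.

*Step 5: stability.* By closure, the labelling of $M'$ contains the least fixed point of the rules. Conversely, every atom in it has the form $U(e(x))$, where $e$ is one of the maps above and $U(x)$ holds in $M$. Applying $e$ to a derivation of $U(x)$ gives a derivation of $U(e(x))$.

So the labelling is stable, and $M'\in\mathcal C$. Since $E'\to M'$, also $E'\in\mathcal C$. Thus $\Theta$ is safe. □

Every MMSNP class is in P or is NP-complete. This follows from the reductions of Feder and Vardi [9] and Kun [13], together with the dichotomy theorem of Bulatov [6] and Zhuk [22].

**Corollary 1.** *Let $P$ have unary recursion. Then $q_P$ is homomorphism-closed if and only if $P$ is equivalent to a positive monadic disjunctive program. In that case, $q_P$ is in P or is co-NP-complete. If $P$ is equality-free, the two equivalent conditions hold exactly when $P$ is outlier-free.*

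*Proof.* If $q_P$ is homomorphism-closed, its complement is in MMSNP, by Lemma 1 and Theorem 3. As in [4], use one disjunctive rule to choose a label for each constant, and one rule with head `g` for each forbidden pp-sentence. The other statements follow from the remark above, from Section 2.2, and from Theorem 1. □

**Corollary 2.** *A class of finite structures closed under inverse homomorphisms is in monadic NP if and only if it is in MMSNP. In particular, let $\mathbb B$ be a finite or infinite relational structure of finite signature. If the class of finite structures mapping to $\mathbb B$ is in monadic NP, then it is in P or is NP-complete.*

*Proof.* For each quantified predicate $U$, take the rule $U(x)\leftarrow\theta(x)$ whose condition is $U(x)$ itself. Every labelling is then stable, so Theorem 3 applies. The converse is immediate. □

## 7 Related Work

### 7.1 Outlier detection using logic

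The framework used here is due to Angiulli, Greco and Palopoli [3]. Tractable cases in default logic are studied in [2]. These papers ask how hard it is to find outliers in given data. The present results concern the program, over all data, and give converses to Theorem 1 of [3].

### 7.2 Preservation theorems

Monotonicity alone rarely yields a positive syntax on finite structures. This was shown for first-order logic by Ajtai and Gurevich [1], and for Datalog with negation by Ketsman and Koch [12]. Dawar and Sankaran [7] give a strong failure for closure under extensions. Even for homomorphisms, preservation fails for least fixed-point logic [8] and for polynomial time [20].

Two positive results are closest to this paper. Rossman [19] allows arbitrary quantifier alternation, but no recursion or guessed predicates. Feder and Vardi [10] treat Datalog with negated input atoms, and fragments of second-order logic, but without first-order quantifier alternation. Theorems 2 and 3 allow both features together, provided that the recursive or guessed predicates are unary.

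Several ingredients come from earlier work. Free extensions by pp-patterns are Rossman's idea, and Lemma 3(1) is a labelled form of his main lemma. Covers of large girth were used for modal characterization theorems by Otto [17], who later extended the method to hypergraphs [18]. Unary negation is due to ten Cate and Segoufin [21]. Sparse incomparability is the central tool in the analysis of MMSNP in [9]. The passage from types to Datalog rules is standard, and the relation between monadic second-order logic and Datalog is studied in [5]. The new steps are the gluing of free extensions in Lemma 4, the removal of strata in Lemma 6, and the addition of a block in Theorem 3.

## 8 Conclusion

For equality-free programs with unary recursion, negation that never produces a brave outlier witnessed by the goal can be removed. Stratified programs become positive monadic programs, and general programs become positive monadic disjunctive programs. The same argument identifies MMSNP as the part of monadic NP that is closed under inverse homomorphisms.

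Three questions remain open. Theorem 3 gives no algorithm for finding the safe profiles, so the translation of general programs is not known to be effective. Outliers of general programs under the cautious semantics are not characterized here. Finally, it would be interesting to know whether the results extend to recursive predicates of higher arity that are guarded by input facts.
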